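# Nasty Noise Is Harder than Malicious Noise for Natural Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of adversarial noise when the distribution of examples is known. A *malicious* adversary adds an $\eta$ fraction of arbitrary examples, while a *nasty* adversary also chooses which clean examples are lost. Blanc, Huang, Malkin and Servedio separated the two models with a cryptographic concept class, and asked whether a natural class can show such a gap. We give two examples under the uniform distribution on $\{\pm1\}^n$: zero sets of degree-$k$ polynomials, and Boolean functions of $k$ majority gates. Under malicious noise, we learn them to error $\eta/(1-\eta)+\epsilon$ in time $n^{O(k)}$ and $n^{O(k\log k\log n)}$, respectively. Under nasty noise of any constant rate, even weak learning has statistical query complexity $n^{\Omega(k^2)}$. For $\eta\le 1/3$, the same lower bound applies to improving our malicious-noise error by any constant, although half of that error is achievable with unlimited time. Under a subexponential hardness assumption for noisy parity, both gaps become separations between polynomial and superpolynomial time for learning hyperplanes.

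## 1 Introduction

Learning from poisoned data has two classical models. Under malicious noise (Valiant, 1985; Kearns and Li, 1993), each example is supplied by an adversary with probability $\eta$. Under nasty noise (Bshouty et al., 2002), the adversary inspects the sample and chooses which $\eta$ fraction to replace. With unlimited computation, the two differ only by constant factors. Write $\bar\eta=\eta/(1-\eta)$. The optimal error under malicious noise is $\bar\eta/2$, and the optimal error under nasty noise with a known distribution is $\eta$ (Cesa-Bianchi et al., 1999; Blanc, 2026).

For efficient learners, Blanc et al. (2026) proved that the two models are equivalent when the distribution is unknown. For the uniform distribution, they separated them with a class built from pseudorandom functions and erasure codes. They also showed that a learner which *ignores contradictory examples* (an ICE learner) can gain at most a factor of two in noise rate from the weaker adversary. They left open when nasty noise is really harder, and specifically whether ICE learners are weaker for any natural concept class.

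The strongest general methods for the uniform distribution treat the two models alike. They remove outliers and then fit a low-degree polynomial, which handles nasty noise in time governed by the approximation degree of the target (Klivans et al., 2025, 2026). For functions of $k$ halfspaces, this takes time $n^{O(k^2)}$. Robust learners for degree-$k$ polynomial thresholds can run in time $n^{O(k)}$, but their error bounds deteriorate with $k$ (Diakonikolas et al., 2018). This leads to the following question:

*Is there a natural concept class for which an adversary who only adds data is computationally easier to withstand than one who can also delete it?*

Our approach has a parallel in corruption-robust offline reinforcement learning. Zhang et al. (2021) show that an adversary does the most damage by concentrating its budget on a poorly covered direction. They do without uniform coverage by comparing two covariance matrices through a relative condition number, with a ridge term that absorbs the uncertainty. We compare the covariance of the corrupted examples carrying one label with the covariance of the clean marginal. Where the ratio is large, either the label is correct or the adversary has spent its budget there. Our contributions are as follows.

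1. We give a learner with error $\bar\eta+\epsilon$ under malicious noise, whose running time is governed by *rational* approximation of the target (Theorem 3.3). It works under every distribution from which it can draw unlabeled examples, and it does not need to know $\eta$.
2. For zero sets of degree-$k$ polynomials and for functions of $k$ majority gates, the exponent in its running time is nearly linear in $k$ (Corollary 3.1). Nasty noise forces a quadratic exponent under the uniform distribution (Theorem 3.1).
3. Improving the error $\bar\eta$ also forces a quadratic exponent (Theorem 3.1). For majority gates, a quadratic exponent suffices to reach the optimum $\bar\eta/2$ (Theorem 3.2).
4. For hyperplanes, our learner runs in polynomial time, while no polynomial-time ICE learner succeeds if noisy parity is subexponentially hard (Corollary 3.2). This answers the question of Blanc et al. (2026).

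The lower bounds are unconditional for statistical query algorithms, and follow from the hardness of noisy parity for general algorithms. Our lower bound for nasty noise adapts a construction of Daniely (2016). The main new results are the learner that escapes this bound under malicious noise, and the exact error at which the escape ends.

## 2 Preliminaries

**Concept classes.** The target $f:X\to\{\pm1\}$ belongs to a known class, and $D$ is a distribution on $X$. A hypothesis $h$ may be randomized. Its error is $\Pr[h(x)\ne f(x)]$, taken over $x\sim D$ and the coins of $h$. We focus on two classes over $X=\{\pm1\}^n$.

- $\mathcal Z_k$ consists of zero sets: $f(x)=+1$ if and only if $a(x)=0$, for a real polynomial $a$ of degree at most $k$. Members of $\mathcal Z_1$ are called *hyperplanes*, or exact threshold functions.
- $\mathcal H_k$ consists of the functions $g(h_1,\dots,h_k)$, where $g$ is any Boolean function and each $h_i$ is a majority gate. A majority gate is a halfspace with weights in $\{-1,0,1\}$ and an arbitrary threshold.

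**Clean data.** The learner has independent unlabeled examples $\tilde x_1,\dots,\tilde x_N\sim D$, with empirical distribution $\nu$. When $D$ is uniform, it generates them itself.

**Contamination model.** Throughout, $0\le\eta<1/2$ and $0<\epsilon<1$.

**Assumption 2.1 (Malicious noise).** A sample of $N$ independent examples $(x,f(x))$ with $x\sim D$ is drawn. Each index is marked independently with probability $\eta$. The adversary sees everything, including the unlabeled examples, and replaces the marked examples arbitrarily.

Under *nasty noise*, the adversary chooses the marked set after seeing the sample, subject to its size having distribution $\mathrm{Bin}(N,\eta)$. A learner is *ICE* if adding a pair $(x,+1),(x,-1)$ to its sample does not affect its output.

Let $(x_i,y_i)_{i\le N}$ be the observed sample. We write $\mu(T,b)$ for the fraction of indices with $x_i\in T$ and $y_i=b$. We split it as $\mu=\mu_{\rm good}+\mu_{\rm bad}$ according to whether the index is unmarked or marked. For a measure $P$ and a function $r$, we write $P(r)=\int r\,dP$.

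**Computational model.** A statistical query (SQ) learner sees the corrupted distribution only through expectations of functions $\psi(x,y)\in[-1,1]$, each answered within a tolerance $\xi$. The adversaries in our lower bounds produce independent, identically distributed examples, so this distribution is well defined.

In the problem $\mathrm{LPN}(m,K,\rho)$, a nonempty set $S\subseteq[m]$ of size at most $K$ is hidden. One sees uniform points $x\in\{\pm1\}^m$ labeled by $\chi_S(x)=\prod_{i\in S}x_i$, with each label flipped independently with probability $\rho$. The goal is to find $S$ with probability at least $1/2$.

**Assumption 2.2 (Hardness of noisy parity).** For every constant $\rho\in(0,1/2)$, solving $\mathrm{LPN}(K,K,\rho)$ requires time at least $2^{K^{0.51}}$ for all large $K$.

The algorithm of Blum et al. (2003) takes time $2^{O(K/\log K)}$. We use Assumption 2.2 only in Corollary 3.2.

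## 3 Algorithms and Main Results

Both of our learners use a feature map $\phi:X\to\mathbb Q^M\setminus\{0\}$. They normalize it using a subspace $V\subseteq\mathbb R^M$ and an invertible linear map $A:V\to\mathbb R^{\dim V}$:
$$
z(x)=\frac{A\phi(x)}{\|A\phi(x)\|}\ \text{ if }\phi(x)\in V,\qquad z(x)=0\ \text{ otherwise.}\tag{1}
$$
Both call Algorithm 1 repeatedly, with parameters
$$
\alpha=\epsilon/4,\qquad \lambda=\alpha^2/(16M).
$$

> **Algorithm 1.** $\mathrm{Cut}(R,z,b)$
>
> 1. Input: a region $R\subseteq X$, a map $z$ as in (1), and a label $b$.
> 2. Set $\Sigma_b=\frac1N\sum_{i:\,x_i\in R,\ y_i=b}z(x_i)z(x_i)^\top$.
> 3. Set $\Lambda=\frac1N\sum_{i:\,\tilde x_i\in R}z(\tilde x_i)z(\tilde x_i)^\top+\lambda I$.
> 4. Find a unit vector $v$ attaining the relative condition number $\kappa_b=\max_{v\ne0}\dfrac{v^\top\Sigma_bv}{v^\top\Lambda v}$.
> 5. Among the sets $T_s=\{x\in R:(v^\top z(x))^2\ge s\}$ with $0<s\le1$, let $T$ maximize $\dfrac{\mu(T,b)}{\nu(T)+\lambda}$.
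> 6. Output: $T$ and $\kappa_b$.

Step 5 only needs the thresholds that occur at sample points. We analyze step 4 as exact. Solving it to additive accuracy $O(\alpha)$ changes only the constant in front of $\alpha$.

We begin with the lower bound, and give the two learners in Sections 3.2 and 3.3.

### 3.1 Computational Lower-bound

**Theorem 3.1 (Lower bound).** *Fix $\eta\in(0,1/2)$ and $0<\epsilon<\min\{\bar\eta,1/2\}$. There are positive constants $c,\rho,k_0$, with $\rho<1/2$, for which the following holds. Let $k_0\le k\le\sqrt n$, $K=\lfloor ck^2\rfloor$ and $m=\lfloor n/2\rfloor$. Suppose that a learner for $\mathcal Z_k$ or $\mathcal H_k$ under the uniform distribution achieves, with probability at least $2/3$, either*

*(a) error at most $1/2-\epsilon$ under nasty noise of rate $\eta$, or*

*(b) error at most $\min\{\bar\eta,1/2\}-\epsilon$ under malicious noise of rate $\eta$.*

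*If it is an SQ learner making $Q$ queries of tolerance $\xi$, then*
$$
\frac Q{\xi^2}\ \ge\ \frac23\binom mK-\frac4{\epsilon^2},
$$
*which is $n^{\Omega(k^2)}$ for $k\le n^{0.49}$ and large $n$. If the learner and its hypothesis run in time $\mathcal T$, then $\mathrm{LPN}(m,K,\rho)$ can be solved in time $\mathrm{poly}(\mathcal T,n)$.*

The proof is in Appendix B. A sum of $ck^2$ random signs almost always lies in $[-k/2,k/2]$. Inside this band, their parity is computed by a member of either class. This observation goes back to Aspnes et al. (1994), and Daniely (2016) used it to prove hardness of agnostic learning. A nasty adversary spends its budget on the rare points outside the band and makes the data look like a parity.

A malicious adversary cannot remove those points. It can, however, add negative examples until the negatives are uniformly distributed. This costs about as much mass as the positive region has, and it leaves a parity with one-sided noise.

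**Remark 3.1 (Breakdown point).** With unlimited time, nontrivial learning is possible at every malicious rate below $1/2$. Part (b) shows that SQ learners of complexity $n^{o(k^2)}$ break down at $1/3$.

### 3.2 Robust Learning with Polynomial Approximation

We first show that the exponent $k^2$ in part (b) is correct for $\mathcal H_k$. In this subsection, $D$ is uniform.

**Assumption 3.1 (Polynomial approximation).** The Fourier weight of $f$ above degree $t$ is at most $\alpha^2/2$.

Let $\phi$ list the $M\le(n+1)^t$ parities of degree at most $t$, and let $z=\phi/\sqrt M$. The learner covers each label separately, as in reliable learning (Kalai et al., 2012).

> **Algorithm 2.** Two covers
>
> 1. For each $b\in\{\pm1\}$, set $C_b=\emptyset$ and repeat the following.
>    - Compute $(T,\kappa_b)=\mathrm{Cut}(X\setminus C_b,z,b)$.
>    - If $\kappa_b<(1-\eta)(1-\alpha)$, stop. Otherwise add $T$ to $C_b$.
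> 2. Output: predict $b$ on $C_b\setminus C_{-b}$, and a uniformly random label on all other points.

**Theorem 3.2 (Optimal error).** *Under Assumptions 2.1 and 3.1, Algorithm 2 uses $\mathrm{poly}(n^t,1/\epsilon,\log(1/\delta))$ examples and time. With probability at least $1-\delta$, its error is at most $\bar\eta/2+\epsilon$. For $\mathcal H_k$, one may take $t=O(k^2/\epsilon^4)$.*

The analysis rests on two lemmas, which we use again in Section 3.3. Both hold on a uniform convergence event $\mathcal E$ defined in Appendix A, and apply to all regions that the algorithms construct. Call a labeled region $(T,b)$ *certified* if
$$
\mu(T,b)\ \ge\ (1-\eta)(1-\alpha)\,\bigl(\nu(T)+\lambda\bigr).\tag{2}
$$

**Lemma 3.1 (Errors are charged to the adversary).** *On $\mathcal E$, every certified $(T,b)$ satisfies*
$$
D(T\cap\{f\ne b\})\ \le\ \frac{\mu_{\rm bad}(T,b)}{1-\eta}+\alpha D(T).
$$

**Lemma 3.2 (A pure direction cannot be hidden).** *Let $v$ be a unit vector and $r=\mathbf 1_R\cdot(v^\top z)^2$. Suppose that, for $P=D$ or for $P=\nu$,*
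$$
P(r\,\mathbf 1_{f\ne b})\le\frac\alpha2P(r)\qquad\text{and}\qquad P(r)\ge\frac{\alpha}{4M}.
$$
*Then, on $\mathcal E$, the call $\mathrm{Cut}(R,z,b)$ has $\kappa_b\ge(1-\eta)(1-\alpha)$.*

A condition number this large yields a certified region (Lemma A.2). Under Assumption 3.1, the low-degree part of $\mathbf 1_{f=b}$ supplies the vector $v$ until almost all of $\{f=b\}$ is covered.

**Remark 3.2 (Malicious vs. nasty noise).** Lemma 3.2 is where the two models differ. Added examples can only increase $\Sigma_b$ in the semidefinite order. A nasty adversary can remove the clean contribution whenever $r$ is concentrated on a set of probability $\eta$.

### 3.3 Robust Learning without Polynomial Approximation

Lemma 3.2 does not require $r$ to approximate an indicator function. It only requires most of the mass of $r$ to lie on one label, however unevenly that mass is spread. The following condition is therefore enough.

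**Assumption 3.2 (Rational approximation).** There are vectors $u_{+1},u_{-1}\in\mathbb R^M$ such that, with $p_b=u_b^\top\phi$, every $x\in X$ satisfies
$$
p_{f(x)}(x)\ne0\qquad\text{and}\qquad p_{-f(x)}(x)^2\le\frac\alpha2\,p_{f(x)}(x)^2 .
$$

Under this assumption, $(p_{+1}^2-p_{-1}^2)/(p_{+1}^2+p_{-1}^2)$ approximates $f$ pointwise. There is no restriction on the size of the coefficients or on the range of the denominator.

We can no longer choose which label to cover next, because the dominant part of the remaining region may carry either one. The learner therefore builds a decision list, in the manner of Rivest (1987). Before each cut, it applies a Forster transform so that every direction is well covered by the remaining unlabeled points.

> **Algorithm 3.** Decision list
>
> 1. Set $R=X$. While $\nu(R)>\alpha$, do the following.
>    - Apply Lemma D.1 to the vectors $\phi(\tilde x_i)$ with $\tilde x_i\in R$, and define $z$ by (1).
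>    - Run $\mathrm{Cut}(R,z,b)$ for both labels, and keep the pair $(T,b)$ with the larger $\kappa_b$.
>    - Assign the label $b$ to $T$, and set $R\leftarrow R\setminus T$.
> 2. Output: the assigned labels, with $+1$ on the final region $R$.

**Theorem 3.3 (Learning from rational approximation).** *Let $D$ be any distribution. Under Assumptions 2.1 and 3.2, take $N=\mathrm{poly}(M,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, Algorithm 3 stops after $O(M/\epsilon^2)$ rounds and returns a deterministic hypothesis with error at most*
$$
\frac{\eta}{1-\eta}+\epsilon .
$$
*Its running time is polynomial in $N$ and in the time needed to evaluate $\phi$.*

The proof has two steps. First, whichever of $p_{+1}$ and $p_{-1}$ has more normalized mass on $R$ satisfies Lemma 3.2, so every round produces a certified region. Second, the regions are disjoint, so Lemma 3.1 charges each corrupted example at most once. The details are in Appendix C.

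**Corollary 3.1 (Natural classes).** *Under the uniform distribution and malicious noise of rate $\eta$, error $\bar\eta+\epsilon$ can be achieved with probability $0.99$*

- *for $\mathcal Z_k$, in time $n^{O(k)}\,\mathrm{poly}(1/\epsilon)$;*
- *for $\mathcal H_k$, in time $n^{O(k\log(2k/\epsilon)\log n)}$.*

*The same holds under every distribution, given clean unlabeled examples.*

Both classes contain all parities of $k$ variables. For $k\le\sqrt n$, their SQ complexity is therefore $n^{\Omega(k)}$ even without noise (Blum et al., 1994). The table summarizes our bounds for constant $0<\eta<1/3$, small constant $\epsilon$, and $k_0\le k\le n^{0.49}$.

| Noise | Target error | Running time | SQ lower bound |
|---|---|---|---|
| Malicious | $\bar\eta+\epsilon$ | $n^{O(k)}$ for $\mathcal Z_k$; $n^{O(k\log k\log n)}$ for $\mathcal H_k$ | $n^{\Omega(k)}$ |
| Malicious | from $\bar\eta/2+\epsilon$ to $\bar\eta-\epsilon$ | $n^{O(k^2)}$ for $\mathcal H_k$ | $n^{\Omega(k^2)}$ |
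| Nasty | $1/2-\epsilon$ | — | $n^{\Omega(k^2)}$ |

Treating monomials as coordinates turns these gaps into statements about polynomial time.

**Corollary 3.2 (Hyperplanes).** *Hyperplanes over $\{\pm1\}^d$ can be learned to error $\bar\eta+\epsilon$ under malicious noise in time $\mathrm{poly}(d,1/\epsilon)$, under every efficiently samplable distribution. Under Assumption 2.2, there is an explicit family of such distributions on which, for all constants $\eta\in(0,1/2)$ and $\epsilon>0$, none of the following can be done in time $\mathrm{poly}(d)$ with success probability $0.9$:*

1. *learning to error $1/2-\epsilon$ under nasty noise of rate $\eta$;*
2. *learning to error $0.49$ under malicious noise of rate $\eta$ with an ICE learner;*
3. *learning to error $\min\{\bar\eta,1/2\}-\epsilon$ under malicious noise of rate $\eta$.*

**Remark 3.3 (The exact efficient error).** Under Assumption 2.2, the best polynomial-time error for hyperplanes is thus exactly $\min\{\bar\eta,1/2\}$. Blanc (2026) achieves $\bar\eta/2$ using randomized hypotheses and an oracle for empirical risk minimization. Without the oracle, randomized hypotheses cannot improve on $\bar\eta$ for $\eta\le1/3$.

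**Remark 3.4 (Labeling vs. filtering).** Goel et al. (2024) and Klivans et al. (2025) also compare squares of polynomials against a reference distribution. They discard overrepresented points and then run a regression, which requires polynomial approximation. Algorithm 3 labels the overrepresented region and never runs a regression. In this respect it is closer to learning decision lists from positive and unlabeled examples (Denis, 1998).

## 4 Discussions and Conclusion

We separated malicious from nasty noise for two standard classes under the uniform distribution, and found the error at which the advantage of malicious noise disappears. Several questions remain.

1. Can all degree-$k$ polynomial threshold functions be learned in time $n^{O(k)}$ at a constant malicious noise rate? Assumption 3.2 does not hold for them at degree $O(k)$.
2. For $\mathcal H_k$, can the logarithmic factors in the exponent be removed? For $\mathcal Z_k$, is error $\bar\eta/2+\epsilon$ achievable in time $n^{O(k^2)}$?
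3. Our separation squares the exponent. Is there a natural class with an exponential separation under the uniform distribution?

# Appendices

## A Basics

Set $\tau=\lambda/5$ and $L=\lceil4/\lambda\rceil+1$. A *basic set* has the form
$$
\{x:q_1(\phi(x))\ge0\text{ and }q_2(\phi(x))\ge0\},
$$
where $q_1,q_2$ are quadratic forms on $\mathbb R^M$.

For $s>0$, the set $\{x:(v^\top z(x))^2\ge s\}$ is basic. To see this, extend $A$ by zero on $V^\perp$. Then take $q_1(w)=-\mathrm{dist}(w,V)^2$ and $q_2(w)=(v^\top Aw)^2-s\|Aw\|^2$.

Let $\mathcal F$ contain all intersections of at most $L+1$ basic sets or their complements. Let it also contain the intersections of these sets with $\{f=+1\}$ and with $\{f=-1\}$. Let $\mathcal E$ be the event that, for every $F\in\mathcal F$,
$$
|\nu(F)-D(F)|\le\tau\qquad\text{and}\qquad|\mu_{\rm good}(F)-(1-\eta)D(F)|\le\tau.\tag{3}
$$
Here $\mu_{\rm good}(F)$ counts both labels. Taking $F=X$ shows that, on $\mathcal E$, the total mass of $\mu_{\rm bad}$ is at most $\eta+\tau$.

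**Lemma A.1.** *For some $N=\mathrm{poly}(M,1/\epsilon,\log(1/\delta))$, the event $\mathcal E$ has probability at least $1-\delta/2$.*

*Proof.* The sets $\{q(\phi)\ge0\}$ are homogeneous halfspaces in $\phi\otimes\phi$, so they have VC dimension at most $M^2$. By Sauer's lemma, $\mathcal F$ has VC dimension $O(LM^2\log(LM))$.

Apply the Vapnik–Chervonenkis uniform convergence theorem twice: to the unlabeled examples, and to the independent pairs consisting of a clean example and its mark. Neither statement involves the adversary's choices. ∎

**Lemma A.2.** *If $\mathrm{Cut}(R,z,b)$ has $\kappa_b\ge(1-\eta)(1-\alpha)$, then its output $(T,b)$ is certified. Moreover, any family of disjoint certified regions has at most $4/\lambda$ members.*

*Proof.* The function $\mathbf 1_R\cdot(v^\top z)^2$ takes values in $[0,1]$, so it equals $\int_0^1\mathbf 1_{T_s}\,ds$. Since $\|v\|=1$,
$$
\int_0^1\mu(T_s,b)\,ds=v^\top\Sigma_bv=\kappa_b\,v^\top\Lambda v=\kappa_b\int_0^1\bigl(\nu(T_s)+\lambda\bigr)\,ds .
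$$
Hence some $s$ has $\mu(T_s,b)\ge\kappa_b(\nu(T_s)+\lambda)$, which proves the first claim.

For the second claim, note that $(1-\eta)(1-\alpha)\ge1/4$. By (2), each certified region contains at least a $\lambda/4$ fraction of the labeled sample. ∎

Consequently, as long as all previous cuts in a loop were certified, there have been fewer than $L$ of them. The current region $R$ then belongs to $\mathcal F$, and so does every set $\{x\in R:(v^\top z(x))^2\ge s\}$ with $s>0$. Integrating over $s$ extends (3) to the functions $r=\mathbf 1_R\cdot(v^\top z)^2$ and $r\,\mathbf 1_{f=b}$, for every unit vector $v$. Lemmas 3.1 and 3.2 are applied only to such regions.

## B Proof of the Lower-bound

**Proof of Theorem 3.1.** Set
$$
\theta=\min\{\bar\eta,1/2\},\qquad\rho=\min\{\eta/2,\epsilon/4\},\qquad c=\frac1{8\ln(2/\rho)},\qquad\ell=\lceil\log_2(2/\epsilon)\rceil .
$$
Choose $k_0\ge2\ell+4$ large enough that $K\ge1$. Since $c<1/16$ and $k\le\sqrt n$, we have $K\le m$ and $\ell\le n-m$.

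*The targets.* Let $E\subseteq\{\pm1\}^n$ be a set of density $q$ that depends only on the last $\ell$ coordinates. We choose it below. For a nonempty $S\subseteq[m]$ with $|S|\le K$, define
$$
\sigma_S(x)=\sum_{i\in S}x_i,\qquad I=\{j\in\mathbb Z:|j|\le k/2,\ j\equiv|S|\!\!\pmod 4\}.
$$
Let $f_S(x)=+1$ if and only if $x\in E$ and $\sigma_S(x)\in I$.

We have $|I|\le k/4+1$. The positive set of $f_S$ is the zero set of
$$
1-\mathbf 1_E+\mathbf 1_E\prod_{j\in I}(\sigma_S-j).
$$
This polynomial has degree at most $\ell+|I|\le k$, so $f_S\in\mathcal Z_k$.

The function $f_S$ is also determined by the last $\ell$ coordinates and the gates $\mathrm{sign}(\sigma_S-j\pm\frac12)$ for $j\in I$. These are at most $\ell+k/2+2\le k$ majority gates, so $f_S\in\mathcal H_k$.

Note that $\chi_S(x)=+1$ exactly when $\sigma_S(x)\equiv|S|\pmod4$. Thus $f_S(x)=+1$ implies $x\in E$ and $\chi_S(x)=+1$. Moreover, Hoeffding's inequality gives
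$$
\Pr[x\in E,\ f_S(x)\ne\chi_S(x)]\le\Pr[|\sigma_S|>k/2]\le2e^{-k^2/(8K)}\le\rho .
$$

For a hypothesis $h$, let $H(x)=\mathbf 1_E(x)\,\mathbb E[h(x)]$, and let $\widehat H(S)=\mathbb E[H\chi_S]$. Then
$$
\Pr[h\ne f_S]\ \ge\ \Pr[x\in E,\ h\ne\chi_S]-\rho\ =\ \frac q2-\frac12\widehat H(S)-\rho .\tag{4}
$$

*The nasty adversary.* Take $E$ to be the whole cube, so $q=1$. The adversary relabels each point $x$ by $\chi_S(x)$, flipped independently with probability $\rho$. This changes each example independently with probability at most $2\rho\le\eta$. Marking additional examples at random, without changing them, makes the number of marks exactly $\mathrm{Bin}(N,\eta)$.

With respect to the uniform distribution on $x$, the resulting data have density
$$
\tfrac12\bigl(1+(1-2\rho)\,y\,\chi_S(x)\bigr).\tag{5}
$$
By (4), error at most $1/2-\epsilon$ implies $\widehat H(S)\ge2(\epsilon-\rho)\ge\epsilon/2$.

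*The malicious adversary.* Let $q$ be the largest multiple of $2^{-\ell}$ that is at most $2(1-\rho)\theta$, and fix a set $E$ of density $q$. Then
$$
\frac q2\ge\theta-\frac\epsilon2>0,\qquad\pi:=\frac{(1-\eta)q}{2(1-\rho)}\le(1-\eta)\theta\le\eta .
$$
Consider the distribution with density
$$
1-\pi\ \text{ at }(x,-1),\qquad\frac\pi q\,\mathbf 1_E(x)\bigl(1+(1-2\rho)\chi_S(x)\bigr)\ \text{ at }(x,+1).\tag{6}
$$
Its total mass is one, because $S$ is nonempty and $E$ does not depend on the coordinates in $S$.

At every pair $(x,-1)$, the density is at least $1-\eta$. At every pair $(x,+1)$ with $f_S(x)=+1$, it equals $2(1-\rho)\pi/q=1-\eta$. Therefore (6) is $1-\eta$ times the clean distribution plus $\eta$ times some other distribution. A malicious adversary produces (6) by drawing its examples from the latter.

By (4), error at most $\theta-\epsilon$ implies $\widehat H(S)\ge2(\epsilon/2-\rho)\ge\epsilon/2$.

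*Statistical queries.* Both (5) and (6) have the form $g_0(x,y)+g_1(x,y)\chi_S(x)$. Here $g_0$ and $g_1$ do not depend on $S$, and $\sum_y|g_1(x,y)|\le1$. A query $\psi$ therefore has value $c_\psi+\widehat G(S)$, where $c_\psi$ does not depend on $S$ and
$$
G(x)=\sum_y\psi(x,y)g_1(x,y)\in[-1,1].
$$

Fix the learner's coins and answer every query by $c_\psi$. By Parseval's identity, these answers are valid for all but $Q/\xi^2$ sets $S$. For the same reason, the resulting hypothesis has $\widehat H(S)\ge\epsilon/2$ for at most $4/\epsilon^2$ sets.

Now draw $S$ uniformly among the sets of size $K$, and use the oracle that answers $c_\psi$ whenever this is valid. The success probability is at most $(Q/\xi^2+4/\epsilon^2)/\binom mK$. This proves the SQ bound.

*Reduction from noisy parity.* An LPN example padded with uniform bits has distribution (5). To sample (6), do the following.

- With probability $1-\pi$, output a uniform point with label $-1$.
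- Otherwise, draw LPN examples until one has label $+1$. Pad it with uniform bits conditioned on $E$, and output it with label $+1$.

Run the learner on these examples. With probability at least $2/3$, we obtain $\widehat H(S)\ge\epsilon/2$.

Let $\omega$ denote the coins of $h$. Then $\widehat H(S)$ is a Fourier coefficient of the bounded function $(x,\omega)\mapsto\mathbf 1_E(x)h(x;\omega)$. Lemma D.3 produces a polynomial-size list containing $S$. Fresh LPN examples identify $S$ in this list, since $\chi_S$ has correlation $1-2\rho$ with the labels and every other parity has correlation zero. ∎

## C Proof of Upper-bounds

We work on the event $\mathcal E$ throughout.

**Proof of Lemma 3.1.** Unmarked examples are labeled by $f$, so (3) gives
$$
\mu(T,b)\le(1-\eta)D(T\cap\{f=b\})+\tau+\mu_{\rm bad}(T,b).
$$
On the other hand, (2) and (3) give
$$
\mu(T,b)\ge(1-\eta)(1-\alpha)\bigl(D(T)+4\tau\bigr)\ge(1-\eta)(1-\alpha)D(T)+\tau .
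$$
Combining the two inequalities and dividing by $1-\eta$ yields
$$
(1-\alpha)D(T)\le D(T\cap\{f=b\})+\frac{\mu_{\rm bad}(T,b)}{1-\eta},
$$
which rearranges to the claim. ∎

**Proof of Lemma 3.2.** Marked examples contribute nonnegatively to $v^\top\Sigma_bv$. For either choice of $P$, the extension of (3) to $r$ and $r\mathbf 1_{f=b}$ gives
$$
v^\top\Sigma_bv\ge(1-\eta)P(r\mathbf 1_{f=b})-2\tau,\qquad v^\top\Lambda v\le P(r)+\tau+\lambda .
$$
The lower bound on $P(r)$ says that $\frac\alpha2P(r)\ge2\lambda=\lambda+5\tau$. Using $1-\eta\ge1/2$, we obtain
$$
\frac{v^\top\Sigma_bv}{1-\eta}\ \ge\ \Bigl(1-\frac\alpha2\Bigr)P(r)-4\tau\ \ge\ (1-\alpha)P(r)+\lambda+\tau\ \ge\ (1-\alpha)\,v^\top\Lambda v .\qquad∎
$$

**Proof of Theorem 3.2.** Fix a label $b$. By Lemma A.2, the regions added to $C_b$ are certified. They are disjoint, so there are at most $4/\lambda$ of them. Summing Lemma 3.1 over them gives
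$$
D(C_b\cap\{f\ne b\})\le\frac{\mu_{\rm bad}(X,b)}{1-\eta}+\alpha .\tag{7}
$$

We next show that the loop cannot stop while $R=X\setminus C_b$ satisfies $D(R\cap\{f=b\})>\alpha$. Let $p=u^\top\phi$ be the part of $\mathbf 1_{f=b}=(1+bf)/2$ of degree at most $t$. Parseval's identity and Assumption 3.1 give
$$
\|u\|\le1,\qquad D\bigl((p-\mathbf 1_{f=b})^2\bigr)\le\alpha^2/8 .
$$
By the triangle inequality in $L_2(D)$,
$$
D(\mathbf 1_Rp^2)\ge\bigl(\sqrt\alpha-\alpha/\sqrt8\bigr)^2\ge\alpha/4 .
$$
It follows that
$$
D(\mathbf 1_Rp^2\,\mathbf 1_{f\ne b})\le\alpha^2/8\le\frac\alpha2D(\mathbf 1_Rp^2).
$$
For $v=u/\|u\|$, we have $(v^\top z)^2=p^2/(M\|u\|^2)$. Both hypotheses of Lemma 3.2 therefore hold with $P=D$, and the loop continues. Hence, at termination,
$$
D(\{f=b\}\setminus C_b)\le\alpha .\tag{8}
$$

At a point with $f(x)=b$, the prediction is wrong with probability at most $\mathbf 1[x\notin C_b]+\frac12\mathbf 1[x\in C_{-b}]$. By (7) and (8), the error is at most
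$$
2\alpha+\frac12\Bigl(\frac{\eta+\tau}{1-\eta}+2\alpha\Bigr)\le\frac{\bar\eta}2+3\alpha+\tau\le\frac{\bar\eta}2+\epsilon .
$$
The claim for $\mathcal H_k$ follows from Lemma D.2 with $\beta=\alpha^2/2$. ∎

**Proof of Theorem 3.3.** We run each Forster computation with failure probability at most $\delta/(2L)$, and assume that the first $L$ succeed. We show by induction that every round produces a certified region.

Consider a round, so that $\nu(R)>\alpha$. By Lemma D.1, every unit vector $v$ satisfies
$$
\nu\bigl(\mathbf 1_R\cdot(v^\top z)^2\bigr)\ge\frac{\nu(R)}{2M}\ge\frac\alpha{2M}.\tag{9}
$$

Since $A$ is invertible on $V$, there are vectors $v_{+1},v_{-1}$ such that
$$
p_b(x)=\|A\phi(x)\|\cdot v_b^\top z(x)\qquad\text{whenever }\phi(x)\in V.
$$
Put $r_b=\mathbf 1_R\cdot(v_b^\top z)^2$. By Assumption 3.2, $r_b\le\frac\alpha2r_{-b}$ on $\{f=-b\}$. This also holds at points with $\phi(x)\notin V$, where both sides vanish.

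Choose $b$ with $\nu(r_b)\ge\nu(r_{-b})$. By (9), some unlabeled point $x\in R$ has $\phi(x)\in V$. At that point $r_{f(x)}(x)>0$. Hence $\nu(r_b)>0$, and in particular $v_b\ne0$. Moreover,
$$
\nu(r_b\,\mathbf 1_{f\ne b})\le\frac\alpha2\,\nu(r_{-b})\le\frac\alpha2\,\nu(r_b).
$$
The inequality between the first and last terms is unchanged when $v_b$ is rescaled to a unit vector. Together with (9), it verifies the hypotheses of Lemma 3.2 with $P=\nu$.

Thus the larger of the two condition numbers is at least $(1-\eta)(1-\alpha)$. By Lemma A.2, the chosen region is certified. The regions are disjoint, so the algorithm stops after at most $4/\lambda=O(M/\epsilon^2)$ rounds.

Finally, sum Lemma 3.1 over the regions, and note that the final region has $D(R)\le\alpha+\tau$. The error is at most
$$
\frac{\eta+\tau}{1-\eta}+\alpha+(\alpha+\tau)\le\bar\eta+2\alpha+3\tau\le\bar\eta+\epsilon .\qquad∎
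$$

**Proof of Corollary 3.1.** Let $\zeta=\sqrt{\alpha/2}$. For each class, we construct polynomials $p_{+1},p_{-1}$ of some degree $t$ that satisfy Assumption 3.2. Theorem 3.3 then applies, with $\phi$ the vector of the $M\le(n+1)^t$ parities of degree at most $t$.

*Zero sets.* Let the positive set of $f$ be the zero set of $a$. Take $p_{-1}=a$. Take $p_{+1}$ to be a positive constant that is at most $\zeta|a(x)|$ at every $x$ with $a(x)\ne0$. Such a constant exists because the cube is finite. Assumption 3.2 then holds with $t=k$.

*Majority gates.* We use the polynomial of Newman (1964), as in Beigel et al. (1995) and Klivans et al. (2004). Write $f=g(h_1,\dots,h_k)$ with $h_i=\mathrm{sign}(a_i)$. By doubling the weights and using an odd threshold, we may assume that each affine form satisfies $1\le|a_i(x)|\le4n+1$ on the cube.

Let $J=\lfloor\log_2(4n+1)\rfloor$. Let $s$ be the smallest positive even integer with $2k3^{-s}\le\zeta$, and define
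$$
W(y)=\prod_{j=0}^J(y+2^j)^s\ \ge\ 0 .
$$
For $1\le y\le4n+1$, every ratio $|2^j-y|/(2^j+y)$ is at most $1$. For the index $j$ with $2^j\le y<2^{j+1}$, it is at most $1/3$. Hence $W(-y)\le3^{-s}W(y)$.

Set
$$
p_b(x)=\sum_{\sigma\in g^{-1}(b)}\ \prod_{i=1}^kW\bigl(\sigma_ia_i(x)\bigr),\qquad Z(x)=\prod_{i=1}^kW\bigl(|a_i(x)|\bigr)>0 .
$$
The term with $\sigma=(h_1(x),\dots,h_k(x))$ shows that $p_{f(x)}(x)\ge Z(x)$. On the other hand,
$$
p_{+1}+p_{-1}=\prod_{i=1}^k\bigl(W(a_i)+W(-a_i)\bigr)\le(1+3^{-s})^kZ\le(1+\zeta)Z .
$$
Therefore $0\le p_{-f(x)}(x)\le\zeta\,p_{f(x)}(x)$. Assumption 3.2 holds with
$$
t=ks(J+1)=O\bigl(k\log(2k/\epsilon)\log n\bigr).\qquad∎
$$

**Proof of Corollary 3.2.** The upper bound is Corollary 3.1 for $\mathcal Z_1$.

For the lower bounds, let $k=\lfloor\sqrt n\rfloor$. Let $\Phi:\{\pm1\}^n\to\{\pm1\}^d$ list the parities of degree at most $k$, so that $d=2^{O(\sqrt n\log n)}$. Let $D$ be the image of the uniform distribution under $\Phi$.

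Every member of $\mathcal Z_k$ is a hyperplane in the coordinates $\Phi(x)$. A $\mathrm{poly}(d)$-time learner as in item 1 or item 3 therefore gives a learner for $\mathcal Z_k$ to which Theorem 3.1 applies. We may decrease $\epsilon$ if necessary to meet its hypothesis.

It follows that $\mathrm{LPN}(m,K,\rho)$ can be solved in time $2^{O(\sqrt n\log n)}$, with $K=\Omega(n)$. An instance of $\mathrm{LPN}(K,K,\rho)$ becomes an instance of this problem after padding with uniform bits. This contradicts Assumption 2.2.

For item 2, apply Lemma D.4 to the ICE learner. It gives a polynomial-time learner for nasty noise of rate $\eta/3$, with error at most $0.495$ and failure probability at most $0.101$. The argument just given rules this out. ∎

## D Technical Lemmas

**Lemma D.1 (Forster transform; Diakonikolas et al., 2023).** *Given nonzero vectors $w_1,\dots,w_j\in\mathbb Q^M$, one can find in randomized polynomial time a subspace $V\ne\{0\}$ and an invertible linear map $A:V\to\mathbb R^{\dim V}$ such that*
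$$
\frac1j\sum_{i:\,w_i\in V}\frac{(Aw_i)(Aw_i)^\top}{\|Aw_i\|^2}\ \succeq\ \frac1{2M}I .
$$

*Proof.* Rescale repeated vectors to make them distinct, which does not affect the statement. Theorem 1.5 of the cited paper, with accuracy $1/2$, returns one of two objects:

- a map satisfying the displayed inequality with $V=\mathbb R^M$; or
- a proper subspace $V'$ containing more than $j\dim V'/M$ of the vectors.

In the second case, repeat inside $V'$. The number of vectors per dimension never decreases. After at most $M$ calls, we obtain a subspace $V$ containing $j_V\ge j\dim V/M$ of the vectors, on which the sum is at least $\frac{j_V}{2\dim V}I\succeq\frac j{2M}I$. The output can be checked, so repetition reduces the failure probability as needed. ∎

**Lemma D.2 (Fourier concentration; Klivans et al., 2004).** *There is an absolute constant $C$ such that, for every $\beta\in(0,1)$, every Boolean function of $k$ halfspaces on $\{\pm1\}^n$ has Fourier weight at most $\beta$ above degree $Ck^2/\beta^2$.*

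**Lemma D.3 (Large Fourier coefficients; Goldreich and Levin, 1989).** *Given query access to $G:\{\pm1\}^j\to[-1,1]$ and $\gamma>0$, one can compute in time $\mathrm{poly}(j,1/\gamma)$ a list that, with probability at least $0.99$, contains every $S$ with $|\widehat G(S)|\ge\gamma$.*

**Lemma D.4 (ICE learners tolerate nasty noise; Blanc et al., 2026).** *Fix a constant $\gamma<1/2$. Suppose that a class has an efficient ICE learner under a fixed distribution, with error $\epsilon$ and failure probability $\delta$ at malicious noise rate $\eta$. Then it has an efficient learner under the same distribution, with error $1.01\epsilon$ and failure probability $1.01\delta$ at nasty noise rate $\gamma\eta$.*
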